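# How to Staff When the Service Times in a Batch Are Dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers who arrive together tend to need similar service, yet staffing theory for multi-server queues rests on independent service times. We remove that assumption for first-come-first-served queues in steady state.

For large i.i.d. batches whose scaled composition and mean work converge, the limit is a storage process that remembers the order of its content. The exceedance probability converges at all but countably many stable capacities.

For frequent batches, we prove a transfer theorem at critical staffing. If the scaled infinite server queue is uniformly integrable with a mixing, stochastically continuous limit, and the input obeys a local law of large numbers, then the multi-server queue converges to an explicit functional of that limit. This covers Poisson batches with arbitrary internal dependence and uniformly square-integrable relative sizes, heavy-tailed exchangeable batches, and suitably mixing service sequences.

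We solve this limit under a fluctuation–dissipation condition: if the limiting load is Gaussian and its autocorrelation equals the survival function of the service time, then the Halfin–Whitt peakedness formula is asymptotically exact. Finally, for geometric batches of exponential customers with batch-dependent rates and equal mean work, we obtain a product form at every system size.

## 1. Introduction

*Birds of a feather arrive together.* The passengers of a cancelled flight, the patients from an outbreak, and the tasks of a computing job reach a service system at the same moment because they have a common cause. That cause also shapes how long each of them takes to serve. A batch is therefore rarely a sample of independent service times.

Daw, Hampshire and Pender (2019), whom we cite as DHP, identified two staffing regimes for batch arrivals. When batches grow at a fixed frequency, the queue becomes a storage process and staffing is linear in the batch size. When batches also become frequent, the Halfin–Whitt formula returns with a larger safety margin. Their first result needs i.i.d. service times, and their second needs those times to be exponential. Their final appendix simulates three kinds of dependence within batches and leaves the multi-server limits for future study.

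The usual workaround is the *peakedness approximation*: compute the variance of the corresponding infinite server queue, and insert it into the Halfin–Whitt formula. This raises two questions. Does the infinite server queue determine the right staffing when service times are dependent? If so, when does its variance give the right answer?

The standard limit theory does not reach these questions. Its martingale arguments need each customer's service time to be independent of that customer's wait. Within a dependent batch, a long wait is itself evidence about the service to come.

### 1.1. Contributions and Organization

We have three main findings.

1. **For large batches, order matters.** If the scaled composition and mean work of i.i.d. batches converge, so does the steady-state number of busy servers, under any dependence within a batch (Theorem 1). The limit is not determined by the infinite server queue.

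2. **For frequent batches, the infinite server queue and the marginal service law suffice.** Under two conditions on the input alone (Assumptions 1 and 2), a steady-state infinite server limit transfers to the multi-server queue at the staffing scale where a nontrivial fraction of customers wait (Theorem 2). The theorem needs no independence, normality, service density, or service moment beyond the first.

3. **When fluctuation balances dissipation, the variance suffices.** If that limit is Gaussian and its autocorrelation equals the service survival function, the peakedness formula is asymptotically exact (Theorem 3). One balanced Markovian family can be solved at every system size (Theorem 4).

Both limit theorems rest on one observation. Lower bounds on congestion can be proved without independence, while the mean number of idle servers is known exactly. A lower bound that already produces the correct mean idleness must be sharp.

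Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat large and frequent batches. Section 6 gives the exact formulas, Section 7 contrasts the regimes, and Section 8 concludes. The proofs follow in the appendix.

## 2. Service Operations Context and Literature Review

### 2.1. Many-Server Asymptotics in Steady State

Halfin and Whitt (1981) established square-root staffing for exponential service. Reed (2009) and Puhalskii and Reed (2010) obtained finite-horizon limits for general i.i.d. service. The convolution equation (7) below is Reed's, as is the idea of writing the queue as an infinite server queue plus a correction. Kaspi and Ramanan (2011) developed the i.i.d. fluid theory.

Steady-state limits were proved for deterministic service by Jelenković, Mandelbaum and Momčilović (2004), and for finitely supported lattice service by Gamarnik and Momčilović (2008). Aghajani and Ramanan (2020) treated smooth service laws with more than three moments. Gamarnik and Goldberg (2013) and Goldberg and Li (2017) proved tightness under weaker moment conditions. All of these results assume independent service times.

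### 2.2. Batch Arrival Queues, Dependence, and Peakedness

Infinite server queues with dependent service are well understood; see Pang and Whitt (2012b, 2013) and Daw, Fralix and Pender (2020). Whitt (1992) and Pang and Whitt (2012a) pass to finitely many servers by the peakedness approximation, the latter with simulation support.

Jin, Pang, Pei and Xu (2026) obtain convergence rates for heavy-tailed batches with independent exponential service. Their steady-state result requires abandonment. Hong and Wang (2021) bound waiting times for multiserver jobs, which are batches whose members start and finish together.

### 2.3. Ideas from Other Fields

Our steady states use the monotone construction of Loynes (1962). Equation (7) is also the odometer equation of a divisible sandpile, and Lemma 1 parallels mass conservation in that model (Levine, Murugan, Peres and Ugurcan 2016).

The proof of Theorem 3 adapts the heat bath construction behind the fluctuation–dissipation relation (Kubo 1966, Zwanzig 1973). The closest predecessors of Theorem 4 are the product form for a *loss* system with geometric batches (van Doorn and Panken 1993) and the classical equal-rate condition for product form under first-come-first-served service (Kelly 1979).

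## 3. Model and Preliminaries

The input is a stationary ergodic stream of batches, each a finite ordered list of strictly positive service times. Number the customers in order of arrival, using the list order within a batch. Customer $j$ arrives at $A_j$ and needs service time $S_j$. Batches arrive at rate $\lambda$ and customers at rate $m<\infty$. We assume no independence unless we say so.

The infinite server queue and the offered load are
$$
Q^\infty(t)=\#\{j:A_j\le t<A_j+S_j\},\qquad R=\mathrm E\,Q^\infty(0)<\infty .
$$

Let $c>R$ servers work first-come-first-served (FCFS). If the system starts empty at time $-u$, the waits increase as $u\to\infty$ to finite limits $W_j$. These limits obey FCFS and are jointly stationary with the input (Loynes 1962; Baccelli and Brémaud 2003, Chapter 2). This is our steady state, with head count
$$
Q(t)=\#\{j:A_j\le t<A_j+W_j+S_j\}.
$$
Write $Q=Q(0)$, and let $W$ be the wait of a typical customer. As in DHP, we seek the least $c$ whose *exceedance probability* meets a target:
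$$
\mathrm P(Q\ge c)\le\epsilon. \tag{1}
$$
Adding a server never increases a wait, so this probability is nonincreasing in $c$.

We will use Campbell's formula. If processes $F_j(t)\ge0$ are attached to the customers in a shift-covariant way, then
$$
\mathrm E\sum_jF_j(0)=m\,\mathrm E^0\!\int_{-\infty}^{\infty}F_0(t)\,dt, \tag{2}
$$
where $\mathrm E^0$ is expectation from the viewpoint of a typical customer. In particular, the mean number of busy servers is $R$, and so
$$
\mathrm E\,(c-Q)^+=c-R. \tag{3}
$$
Throughout, $\bar G=1-G$, $x^-=\max(-x,0)$, and $\Rightarrow$ denotes convergence in distribution.

## 4. Staffing for Large Batches: From Queues to Ordered Storage Processes

### 4.1. A Continuum of Customers

With independent service, a large batch is described by its size alone. With dependence, we must also record what kind of customer stands at each position. Define a *continuum batch* to be a finite measure
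$$
\xi(dx,ds)=\mathbf 1\{0<x\le M\}\,dx\,G_x(ds)
$$
on $[0,\infty)\times(0,\infty)$. Here $M$ is its size and $G_x$ is the service law at position $x$. An ordinary batch $(S_1,\dots,S_B)$, scaled by $n$, is the special case $M=B/n$ and $G_x=\delta_{S_{\lceil nx\rceil}}$.

Take finitely many continuum batches with distinct arrival epochs and place them end to end. Let $A(x)$ be the arrival time of position $x$. A *schedule* is a nondecreasing function $\tau\ge A$ of start times, possibly infinite. Its content and its busy capacity are
$$
\psi(t)=\int_{A(x)\le t}\bar G_x(t-\tau(x))\,dx,\qquad
b(t)=\int_{\tau(x)\le t}\bar G_x(t-\tau(x))\,dx, \tag{4}
$$
where $\bar G_x=1$ at negative arguments. At capacity $c>0$, call the schedule *feasible* if $b\le c$, and *FCFS* if $b=\psi\wedge c$.

**Proposition 1.** *There is an FCFS schedule. Up to a null set of positions, it is unique and no later than any feasible schedule.*

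*Suppose that ordinary batches arrive at the same epochs to an initially empty queue $Q_n$ with $c_n$ servers. If the scaled batches converge weakly to the given ones and $c_n/n\to c$, then $Q_n(t)/n\to\psi(t)$ for all but countably many $t$.*

We call the FCFS content $\psi$ an *ordered storage process*. If $G_x\equiv G$, it is the storage process of DHP started empty.

### 4.2. Batch Scaling Limit in Steady State

Now let the batch epochs be a fixed stationary ergodic simple point process of rate $\lambda$. In system $n$, the batches are i.i.d. and independent of the epochs. Their scaled versions $\xi^n$ are assumed to satisfy
$$
\xi^n\Rightarrow\xi,\qquad
\lambda\,\mathrm E\!\int s\,d\xi^n\ \longrightarrow\ \bar R:=\lambda\,\mathrm E\!\int s\,d\xi<\infty \tag{5}
$$
for a random continuum batch $\xi$. Nothing else is required of the joint law within a batch.

Place i.i.d. copies of $\xi$ at the epochs. The content at time 0 produced by the last $k$ batches increases with $k$. Let $\psi^c$ denote its limit at capacity $c$.

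**Theorem 1.** *In this setting, let $c_n/n\to c>\bar R$. Then $\mathrm E[\psi^c\wedge c]=\bar R$, and in steady state*
$$
\frac{Q_n\wedge c_n}{n}\Rightarrow\psi^c\wedge c,
$$
$$
\mathrm P(\psi^c>c)\le\liminf_n\mathrm P(Q_n\ge c_n)\le\limsup_n\mathrm P(Q_n\ge c_n)\le\mathrm P(\psi^c\ge c).
$$
*The two outer probabilities agree for all but countably many $c$.*

Hence, if $c\mapsto\mathrm P(\psi^c\ge c)$ crosses $\epsilon$ strictly at some $c_\epsilon>\bar R$, the optimal staffing is $c_\epsilon n+o(n)$.

Theorem 1 identifies the limits in all three of DHP's experiments. There, each batch has $n$ customers and begins with a unit exponential service time. With probability $\varrho<1$ each later customer copies an earlier quantity, and otherwise draws a fresh unit exponential time. The limits have $M=1$ and the following service laws.

| Quantity copied | Limiting law $G_x$ |
|---|---|
| The first service time $S_1$ | $\varrho\,\delta_{S_1}+(1-\varrho)\,\mathrm{Exp}(1)$ |
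| The preceding service time | $\mathrm{Exp}(1)$ |
| The running average | $\varrho\,\delta_1+(1-\varrho)\,\mathrm{Exp}(1)$ |

The second kind of dependence vanishes in the limit, which explains its weak effect in their simulations.

## 5. Frequent Batches: Transferring the Infinite Server Limit

### 5.1. Conditions on the Infinite Server Queue

Consider a sequence of inputs indexed by the customer rate $m\to\infty$. Let $\sigma=\sigma_m$ be a scale for the fluctuations of the load, and put
$$
z_m(t)=\frac{Q^\infty(t)-R}{\sigma},\qquad h=\frac{\sigma}{m}.
$$
Thus $h$ is the time in which about $\sigma$ customers arrive.

**Assumption 1.** The variables $z_m(0)$ are uniformly integrable. The finite-dimensional distributions of $z_m$ converge to those of a stationary process $\zeta$ that is continuous in probability and mixing in the sense of ergodic theory.

**Assumption 2.** We have $h\to0$. There is a distribution $G$ on $(0,\infty)$ such that, for every $w>0$ and every continuity point $s$ of $G$, both
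$$
\frac{\#\{j:A_j\in[-wh,0],\ S_j\le s\}}{\sigma}
\quad\text{and}\quad
\frac{\#\{j:A_j+S_j\in[-wh,0],\ S_j\le s\}}{\sigma}
$$
converge in probability to $wG(s)$.

Neither assumption mentions the multi-server queue. To anticipate its limit, note the exact identity
$$
Q(t)=Q^\infty(t)+\#\{j:\text{customer }j\text{ was waiting at time }t-S_j\}. \tag{6}
$$
If the waiting customers are a representative sample from $G$, and $c\approx R+\beta\sigma$, then $(Q-c)/\sigma$ should solve
$$
X(t)=\zeta(t)-\beta+\int_0^\infty X(t-s)^+\,dG(s). \tag{7}
$$
We use the smallest solution. It is obtained from the increasing iteration
$$
q_0=0,\qquad q_{k+1}(t)=\Big(\zeta(t)-\beta+\int_0^\infty q_k(t-s)\,dG(s)\Big)^+ \tag{8}
$$
by setting $q=\lim_kq_k$ and $X(t)=\zeta(t)-\beta+\int q(t-s)\,dG(s)$. Write $X=X(0)$ and $\alpha(\beta)=\mathrm P(X>0)$.

### 5.2. The Limit for the Multi-Server Queue

**Theorem 2.** *Under Assumptions 1 and 2, let $c_m=R+\beta\sigma+o(\sigma)$ with $\beta>0$. Then $X$ is finite and, in steady state,*
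$$
\frac{Q-c_m}{\sigma}\Rightarrow X,\qquad \frac Wh\Rightarrow X^+.
$$
*If $\mathrm P(X=0)=0$, as holds for all but countably many $\beta$, then $\mathrm P(Q\ge c_m)$ and $\mathrm P(W>0)$ both converge to $\alpha(\beta)$.*

**Corollary 1.** *If in addition $\zeta$ is Gaussian with positive variance, then $\mathrm P(X=0)=0$ for every $\beta>0$. For $0<\epsilon<1/2$, the equation $\alpha(\beta_\epsilon)=\epsilon$ has a unique solution, and the optimal staffing in (1) is $R+\beta_\epsilon\sigma+o(\sigma)$.*

We next verify the assumptions for three classes of input. For a batch $(S_1,\dots,S_B)$, define its profile $H(s)=\#\{j\le B:S_j>s\}$ for $s\ge0$.

**Proposition 2.** *Assumptions 1 and 2 hold in each of the following cases.*

*(a) Arbitrary dependence within batches. I.i.d. batches arrive as a Poisson process of rate $\lambda\to\infty$, and their law may change with $m$. Put $n=\mathrm EB$ and $\eta=H/n$. Suppose that:*

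- *the variables $(B/n)^2$ are uniformly integrable;*
- *$\sup_m\mathrm E\int_K^\infty\eta(s)^2ds\to0$ as $K\to\infty$;*
- *the service law of a typical customer converges weakly to a law $G$ on $(0,\infty)$;*
- *the autocorrelation of $Q^\infty$ converges pointwise to a function $r$.*

*Then $\sigma^2=\operatorname{Var}Q^\infty(0)$ gives a Gaussian $\zeta$ with covariance $r$.*

*(b) Heavy-tailed batches. I.i.d. batches arrive as a Poisson process of rate $\lambda\to\infty$, with a fixed law satisfying $\mathrm P(B>x)\sim x^{-a}$ for some $1<a<2$. Service times in a batch are conditionally i.i.d. given a random law $\mathbf G$ independent of $B$, and $G=\mathrm E\mathbf G$ has finite mean. Then $\sigma=\lambda^{1/a}$ gives an $a$-stable $\zeta$.*

*(c) Serial dependence. Arrivals follow a stationary ergodic simple point process $N$ of rate one, sped up by the factor $m$. Suppose that $\operatorname{Var}N(0,t]=O(1+t)$, and that $m^{-1/2}(N(0,mt]-mt)$ converges in finite-dimensional distributions to Brownian motion with variance parameter $c_a^2$. The service times form a stationary sequence independent of $N$, with a finite-mean marginal $G$ and summable $\rho$-mixing coefficients. Then $\sigma=\sqrt m$ gives a Gaussian $\zeta$ whose covariance at lag $t\ge0$ is*
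$$
c_a^2\int_0^\infty\bar G(s)\bar G(s+t)\,ds+\sum_{k\in\mathbb Z}\int_0^\infty\operatorname{Cov}\big(\mathbf 1\{S_0>s\},\mathbf 1\{S_k>s+t\}\big)\,ds. \tag{9}
$$

Gaussian infinite server limits of the kind in (a) and (c) go back to Pang and Whitt (2012b, 2013). We give short proofs in the stationary form that we need.

**Remark.** The proof of the head count limit uses only stationarity and uninterrupted service in order of arrival, together with the condition that the number waiting differs from $(Q-c_m)^+$ by $o(\sigma)$ in mean. It therefore also applies to any stationary regime in which a batch must start all at once, provided batch sizes are uniformly $o(\sigma)$. This includes FCFS multiserver jobs.

## 6. Exact Staffing Formulas: Balancing Fluctuation and Dissipation

### 6.1. When Peakedness Is Exact

In the Gaussian case, $\alpha$ depends on two functions of time. The autocorrelation of $\zeta$ describes how a spontaneous fluctuation of the load fades. The survival function $\bar G$ describes how a surplus of newly admitted customers fades. When the two agree, the details of both drop out.

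Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\zeta$ is Gaussian and*
$$
\operatorname{Cov}(\zeta(0),\zeta(t))=\bar G(t)\qquad\text{for all }t\ge0. \tag{10}
$$
*Then $X$ has density proportional to $\phi(x+\beta)$ for $x\le0$ and to $\phi(\beta)e^{-\beta x}$ for $x\ge0$, with a common constant. In particular,*
$$
\alpha(\beta)=\frac{\phi(\beta)}{\phi(\beta)+\beta\,\Phi(\beta)}. \tag{11}
$$

Formula (11) is the Halfin–Whitt formula, although neither $\zeta$ nor $X$ need be Markov. Some condition is needed. For single Poisson arrivals and deterministic service, $1-\alpha(\beta)\sim\sqrt2\,\beta$ as $\beta\downarrow0$ (see Jelenković et al. 2004), whereas (11) gives $\sqrt{\pi/2}\,\beta$.

**Corollary 2.** *Let i.i.d. batches arrive as a Poisson process of rate $\lambda\to\infty$, with $(B/\mathrm EB)^2$ uniformly integrable. Each batch is divided into groups by an arbitrary random partition. Given the batch size and the partition, the groups draw independent $\mathrm{Exp}(\mu)$ service times, each shared by the members of its group. Let $D$ be the sum of the squared group sizes. For $\beta>0$, the staffing level*
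$$
c=\left\lceil\frac{\lambda\,\mathrm EB}{\mu}+\beta\sqrt{\frac{\lambda\,\mathrm E[B^2+D]}{2\mu}}\,\right\rceil
$$
*has limiting exceedance and delay probability (11).*

Singleton groups give DHP's batch-and-rate limit. Their first two dependence structures are also covered, with
$$
\mathrm ED=n+2(n-1)\varrho+(n-1)(n-2)\varrho^2
\qquad\text{and}\qquad
\mathrm ED=\sum_{i,j\le n}\varrho^{|i-j|}.
$$

The same reasoning applies to serial dependence. In Proposition 2(c), let each customer repeat the preceding $\mathrm{Exp}(\mu)$ service time with probability $\varrho<1$, and otherwise draw a fresh one. The mixing coefficients are $\varrho^k$, and (9) equals
$$
\frac1{2\mu}\Big(c_a^2+\frac{1+\varrho}{1-\varrho}\Big)e^{-\mu t}.
$$
After normalizing the variance, (10) holds. The peakedness approximation of Pang and Whitt (2012a) is therefore asymptotically exact for this model.

### 6.2. A Product Form at Every System Size

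Balance does not require an exponential marginal. Suppose that there are finitely many types of batch. Type $k$ batches arrive as an independent Poisson process of rate $\lambda_k$. Each has a geometric size on $\{1,2,\dots\}$ with mean $\mu_k/\nu\ge1$, and its customers have independent $\mathrm{Exp}(\mu_k)$ service times.

Every batch thus carries mean work $1/\nu$, divided finely in some types and coarsely in others. Here $R=\lambda/\nu$ with $\lambda=\sum_k\lambda_k$. Both the autocovariance of $Q^\infty$ and $\bar G(t)$ are proportional to $\sum_k\lambda_k\mu_ke^{-\mu_kt}$, so the input is balanced. For this family no limit is necessary.

**Theorem 4.** *In this model, let $c>R$ be an integer and let $Z=Q^\infty(0)$. Then $Z$ is a sum of independent variables $Z_k$ with*
$$
\mathrm P(Z_k=z)\propto\prod_{i=0}^{z-1}\frac{\lambda_k+(\mu_k-\nu)i}{\mu_k(i+1)},
$$
*and the FCFS queue satisfies*
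$$
\mathrm P(Q\ge c)=1-\frac{(c-R)\,\mathrm P(Z<c)}{\mathrm E\,(c-Z)^+}. \tag{12}
$$
*Given that someone is waiting, the number of batches with waiting customers is geometric with ratio $R/c$.*

Small $\nu$ gives large batches and large $\lambda$ gives frequent ones, so (12) spans both regimes.

## 7. Contrasting the Large Batch and Frequent Batch Regimes

Reordering the customers within a batch changes neither Assumption 1 nor Assumption 2. With frequent batches, therefore, order has no effect on the limit.

With large batches it can have a substantial effect. Let a batch arrive every four time units, with a uniformly distributed phase. Each batch has $n$ customers of length 1 and $n$ of length 2, and there are $5n/4$ servers. If the short customers go first, all servers are busy for one time unit per cycle. If the long customers go first, all servers are busy for two. The infinite server processes are identical, but the exceedance probabilities are $1/4$ and $1/2$.

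A manager facing frequent batches can thus work from the load process and the marginal service law. A manager facing large batches also needs to know how each batch is arranged.

## 8. Discussion and Conclusion

We have obtained steady-state staffing limits with dependent service in both regimes introduced by DHP, together with a condition under which the standard variance-based rule is exact in the limit.

Several questions remain. We have shown that (10) is sufficient for (11), but not that it is necessary. For a general unbalanced input, $\alpha(\beta)$ must be computed from (8). Theorem 1 identifies the steady-state number of busy servers, which suffices for (1), but makes no claim about the steady-state backlog. Finally, our arguments give no convergence rates and do not cover abandonment.

## Appendix A. Proofs of Large Batch Limits

### A.1. Proof of Proposition 1

*Minimality and uniqueness.* For any schedule, Fubini's theorem gives
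$$
\int_{-\infty}^tb(u)\,du=\iint\big(s\wedge(t-\tau(x))^+\big)\,G_x(ds)\,dx. \tag{13}
$$
Let $\tau$ be FCFS, let $\tau'$ be feasible, and put $\tau''=\tau\wedge\tau'$.

The sets $\{\tau\le t\}$ and $\{\tau'\le t\}$ are initial segments, so $\{\tau''\le t\}$ equals one of them. Earlier starts lower the integrand in (4). Hence $b''(t)\le\max(b(t),b'(t))\le c$. Also $b''\le\psi''\le\psi$, and so $b''\le\psi\wedge c=b$.

On the other hand, $\tau''\le\tau$, so the right side of (13) is at least as large for $\tau''$ as for $\tau$. The two values must agree for every $t$. Since service times are positive, $\tau''=\tau$ almost everywhere. This proves minimality, and uniqueness follows.

*Convergence and existence.* The start times $\tau^n$ of the ordinary queue form an FCFS schedule for the scaled batches at capacity $c_n/n$, with content $Q_n/n$. By Helly's theorem, every subsequence has a further subsequence along which $\tau^n$ converges, batch by batch, to a schedule $\tau$.

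Monotonicity gives $\tau^n(x_n)\to\tau(x)$ whenever $x_n\to x$ and $x$ is a continuity point of $\tau$. By the extended continuous mapping theorem, the image of each batch measure under $(x,s)\mapsto(\tau^n(x),s)$ converges weakly. Both quantities in (4) therefore converge at every $t$ that is not an atom of a limiting start or departure time. There are only countably many exceptions.

Off these exceptions $b=\psi\wedge c$, and right-continuity extends the identity to all $t$. Thus $\tau$ is FCFS, and uniqueness gives convergence of the whole sequence.

Finally, every continuum batch is a weak limit of scaled ordinary batches. To see this, draw $S_j$ independently from $n\int_{(j-1)/n}^{j/n}G_x\,dx$ and apply the law of large numbers. This proves existence. ∎

We record three consequences.

- Increasing $c$ lowers $\psi$, because the old schedule remains feasible.
- Deleting the earliest batch lowers $\psi$, because the restricted schedule is feasible.
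- Later batches do not affect earlier ones. Indeed, while an earlier customer waits no later one has started, so an FCFS schedule restricted to the first few batches is FCFS.

### A.2. Proof of Theorem 1

*Step 1: $\mathrm E[\psi^c\wedge c]\ge\bar R$.* Start the continuum system empty at time 0. Let $I(t)$ be the work that arrives in $(0,t]$, and let $V(t)=I(t)-\int_0^tb$ be the remaining work. Define $I_K(t)$ like $I(t)$, with each service time $s$ replaced by $(s-K)^+$.

If $b(u)<c$, nobody is waiting, so $V(u)\le cK+I_K(u)$. Given $t$, choose such a time $u\in[0,t]$ within one unit of the supremum of all such times. Then
$$
V(t)\le cK+I_K(t)+I(t)-I(u)-c(t-u-1).
$$
The ergodic theorem gives $I(t)/t\to\bar R<c$, and hence $\sup_{0\le u\le t}[I(t)-I(u)-c(t-u)]=o(t)$. Therefore
$$
\limsup_{t\to\infty}\frac{V(t)}t\le\lambda\,\mathrm E\!\int(s-K)^+d\xi .
$$
Letting $K\to\infty$ shows that $t^{-1}\int_0^tb\to\bar R$ almost surely. The stationary content dominates the content of this system, so $\mathrm E\,b(u)\le\mathrm E[\psi^c\wedge c]$ for all $u$. Bounded convergence proves the claim.

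*Step 2: a lower bound.* By the Skorokhod representation, couple the systems so that each scaled batch converges almost surely, using i.i.d. copies of the coupling at the different epochs.

For all but countably many $t$, and every $k$, Proposition 1 gives convergence of the scaled content at $t$ produced by the last $k$ batches. By stationarity and Fubini's theorem, this holds almost surely at $t=0$. Since $Q_n$ dominates each of these truncated systems,
$$
\liminf_n Q_n/n\ge\psi^c\quad\text{almost surely}. \tag{14}
$$

*Step 3: the bound is sharp.* The variables $Y_n=(Q_n\wedge c_n)/n$ are uniformly bounded, and (14) gives $\mathrm E(\psi^c\wedge c-Y_n)^+\to0$. By (3) and (5), $\mathrm EY_n\to\bar R\le\mathrm E[\psi^c\wedge c]$. Hence $Y_n\to\psi^c\wedge c$ in $L^1$, and $\mathrm E[\psi^c\wedge c]=\bar R$.

This convergence gives the upper bound on the exceedance probability, and (14) gives the lower bound. Since $\psi^c$ is nonincreasing in $c$, the events $\{\psi^c=c\}$ are disjoint. Only countably many can have positive probability. ∎

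*The three examples.* The first two rows of the table follow from laws of large numbers, applied conditionally on $S_1$ and to an ergodic Markov chain, respectively. For the third, let $v_j$ be the mean squared distance of the $j$th running average from 1. Then
$$
v_j\le\big(1-(1-\varrho)/j\big)v_{j-1}+j^{-2},
$$
so $v_j\to0$ and the copied values concentrate at 1. In all three examples every service time has mean 1, so (5) holds.

## Appendix B. Proofs of Frequent Batch Limits

### B.1. The Limit Process

Take a measurable version of $\zeta$. By Assumption 1, it is integrable with mean zero. For a function $y$ of $\zeta$, let $y(t)$ be its shift by $t$, and define
$$
Ty=\int y(-s)\,dG(s),\qquad T^*y=\int y(s)\,dG(s).
$$
The shifts act continuously on $L^1$. The operators $T$ and $T^*$ preserve order and expectation, and $\mathrm E[\chi\,Ty]=\mathrm E[y\,T^*\chi]$ for bounded $\chi$ and $y$. We will use the following fact:
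$$
\text{if }y\text{ is bounded and }y\ge Ty,\text{ then }y\text{ is constant}. \tag{15}
$$
Indeed, equality of means gives $y=Ty$, and hence $\int\mathrm E(y-y(-s))^2dG(s)=0$. So $y$ is invariant under some nonzero shift, and mixing makes it constant. The same holds for $T^*$.

**Lemma 1.** *For $\beta>0$, $X$ is finite and $\mathrm EX^-=\beta$.*

*Proof.* Put $X_k=\zeta(0)-\beta+Tq_k$. Then $X_k\uparrow X$ and $X_k^+=q_{k+1}$, so
$$
\mathrm EX_k^-=\beta+\mathrm Eq_{k+1}-\mathrm Eq_k .
$$
Consequently $\mathrm Eq_k/k\to\mathrm EX^--\beta$.

By (15) for $T^*$ and the Hahn–Banach theorem, the variables $g-Tg$ with $g$ bounded are dense among the mean-zero elements of $L^1$. Given $\delta>0$, we may therefore write $\zeta(0)=g-Tg+d$ with $\mathrm E|d|<\delta$. Adding a constant, we may take $g\ge0$. Induction in (8) gives
$$
0\le q_k\le g+\sum_{i<k}T^i|d|.
$$
Thus $0\le\mathrm EX^--\beta\le\delta$, which proves the identity.

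In particular, $\mathrm P(q=0)>0$. The indicator $y=\mathbf 1\{q=\infty\}$ satisfies $y\ge Ty$, so it is constant, and hence zero. ∎

### B.2. Proof of Theorem 2

Below, $o(1)$ denotes a variable that tends to zero in $L^1$.

*Step 1: local averaging.* Let $\mathcal A_m$ put mass $1/\sigma$ at the point $(u,s)=(-A_j/h,S_j)$ for each customer with $A_j\le0$. Let $\mathcal D_m$ put mass $1/\sigma$ at $(-(A_j+S_j)/h,S_j)$ for each customer with $A_j+S_j\le0$.

By (2), each measure gives the strip $[0,w]\times(0,\infty)$ mean mass $w$. By Assumption 2, for each $\delta>0$ this mass exceeds $w-\delta$ with probability tending to one. It therefore converges to $w$ in $L^1$. By domination, the limits in Assumption 2 also hold in $L^1$.

Sandwiching on a finite grid now gives, for every $K$,
$$
\int\mathbf 1\{u\le v\}f(s)\,d\mathcal A_m=v\!\int\! f\,dG+o(1),\qquad
\mathcal D_m\{u\le f(s)\}=\int\! f\,dG+o(1). \tag{16}
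$$
The errors are uniform over $v\in[0,K]$ and over $K$-Lipschitz functions $f$ with values in $[0,K]$. We may therefore apply (16) to random $v$ and $f$.

*Step 2: test variables.* The function $d_m(t)=\mathrm E|z_m(t)-z_m(0)|$ is even and subadditive, so
$$
\sup_{|t|\le\delta}d_m(t)\le\frac2\delta\int_0^{2\delta}d_m(u)\,du.
$$
These functions are uniformly bounded and converge pointwise to $\mathrm E|\zeta(t)-\zeta(0)|$. Hence
$$
\lim_{\delta\downarrow0}\limsup_m\sup_{|t|\le\delta}d_m(t)=0. \tag{17}
$$

Let $\kappa_m=(Q(0)-Q^\infty(0))/\sigma\ge0$. Because $[0,\infty]$ is compact, every subsequence has a further one along which
$$
\big(\kappa_m,(z_m(t))_{t\in\mathbb Q}\big)\Rightarrow\big(\kappa,(\zeta(t))_{t\in\mathbb Q}\big),\qquad\kappa\in[0,\infty].
$$
Along it, $(Q-c_m)/\sigma\Rightarrow X':=\zeta(0)-\beta+\kappa$. We must show that $\kappa=Tq$.

Call $y$ a *test variable* if
$$
y=\frac1\delta\int_0^\delta F\big(\zeta(t_1+u),\dots,\zeta(t_k+u)\big)\,du
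$$
for some bounded nonnegative Lipschitz $F$. Every bounded nonnegative function of $\zeta$ is an $L^1$ limit of uniformly bounded test variables.

Let $y_m(t)$ be the same expression evaluated on $z_m(t+\cdot)$. Its paths are bounded and Lipschitz, with a deterministic constant that does not depend on $m$. By (17), each of $y_m(0)$, $\int y_m(-s)\,dG(s)$ and $\int y_m(s)\,dG(s)$ is approximated in $L^1$, uniformly for large $m$, by finite sums involving only rational times. They therefore converge to $y$, $Ty$ and $T^*y$. The convergence is joint with $(\kappa_m,z_m(0))$ and across finitely many test variables.

*Step 3: a transport inequality.* Fix test variables $y$ and $\chi$, and truncate the waits by setting $\widetilde W_j=W_j\wedge h\,y_m(A_j)$. Put
$$
N_m=\frac1\sigma\,\#\{j:A_j+S_j\le0<A_j+S_j+\widetilde W_j\}.
$$
Clearly $N_m\le\kappa_m$. A customer counted here has $A_j=-S_j+O(h)$, so its point in $\mathcal D_m$ satisfies $u\le y_m(-s)+O(h)$. By (16),
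$$
N_m\le\kappa_m\wedge\int y_m(-s)\,dG(s)+o(1). \tag{18}
$$

The right side of (2) is unchanged if each $F_j$ is shifted by its own service time. Hence
$$
\mathrm E[\chi_m(0)N_m]=\frac1\sigma\,\mathrm E\sum_j\chi_m(S_j)\,\mathbf 1\{A_j\le0<A_j+\widetilde W_j\}. \tag{19}
$$
Let $L=(Q-c_m)^+$ be the number waiting, and put $v=(L/\sigma)\wedge y_m(0)$. The sum in (19) runs over those of the last $L$ arrivals whose age is below $h(y_m(0)+O(h))$.

The last $L$ arrivals and the arrivals in any window $[-wh,0]$ are nested sets. By (16) with $f=1$, the customers in the sum therefore differ from the arrivals in $[-vh,0]$ by $\sigma\,o(1)$ customers. Applying (16) again, the right side of (19) equals
$$
\mathrm E\Big[v\int\chi_m(s)\,dG(s)\Big]+o(1).
$$
Combining this with (18) and passing to the limit gives
$$
\mathrm E\big[\chi\cdot(\kappa\wedge Ty)\big]\ \ge\ \mathrm E\big[(T^*\chi)\cdot\big((X')^+\wedge y\big)\big]. \tag{20}
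$$
By approximation, (20) holds for all bounded nonnegative functions $y$ and $\chi$ of $\zeta$.

*Step 4: identifying $\kappa$.* We first show that $\kappa\ge Tq_k$ for all $k$. This is trivial for $k=0$. If it holds for $k$, then $(X')^+\ge q_{k+1}$. Take $\chi=1$ and $y=q_{k+1}\wedge K$ in (20). This gives
$$
\mathrm E[\kappa\wedge Ty]\ge\mathrm Ey=\mathrm E\,Ty,
$$
so $\kappa\ge Ty$. Letting $K\to\infty$ completes the induction. Therefore $\Delta:=\kappa-Tq=X'-X\ge0$.

Since $Q\ge Q^\infty(0)$, the variables $(c_m-Q)^+/\sigma$ are uniformly integrable. By (3) and Lemma 1,
$$
\mathrm E(X')^-=\beta=\mathrm EX^-.
$$
So $\Delta=0$ on $\{X<0\}$, and consequently $(X')^+=q+\Delta$ almost surely.

Now take $y=(q\wedge K)+1$ in (20). Subtract $\mathrm E[\chi\,T(q\wedge K)]=\mathrm E[(T^*\chi)(q\wedge K)]$ from both sides, and let $K\to\infty$. Bounded convergence yields
$$
\mathrm E[\chi\cdot(\Delta\wedge1)]\ge\mathrm E[(T^*\chi)\cdot(\Delta\wedge1)].
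$$
Thus $e=\mathrm E[\Delta\wedge1\mid\zeta]$ satisfies $e\ge Te$, and is constant by (15). It vanishes on $\{X<0\}$, which has positive probability. Hence $\Delta=0$, and every subsequential limit is $X$.

*Step 5: waits and delay probabilities.* Use (2) and the counting argument of Step 3, with $y=K$ and $\chi=1$. This gives
$$
\mathrm E[(W/h)\wedge K]=\mathrm E[(L/\sigma)\wedge K]+o(1)\to\mathrm E[X^+\wedge K].
$$
As this holds for every $K$, we have $W/h\Rightarrow X^+$. In particular, $\liminf\mathrm P(W>0)\ge\mathrm P(X>0)$.

Let $J$ be the number of arrivals in $(0,\delta h]$, so that $J/\sigma\to\delta$ in $L^1$. None of them waits unless $Q+J>c_m$. Hence
$$
\delta\sigma\,\mathrm P(W>0)\le\mathrm E\big[J\,\mathbf 1\{Q+J>c_m\}\big],
$$
and $\limsup\mathrm P(W>0)\le\mathrm P(X\ge-\delta)$. Let $\delta\downarrow0$. Both probabilities in the theorem then converge to $\alpha(\beta)$ when $\mathrm P(X=0)=0$.

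Finally, $X$ is strictly decreasing in $\beta$. The events $\{X=0\}$ for different $\beta$ are therefore disjoint, and only countably many have positive probability. ∎

### B.3. Proof of Corollary 1

Let $F(x,\beta)=\mathrm P(X\le x)$. Stop (8) after finitely many steps, and replace $G$ by a finitely supported law. The resulting approximation to $X$ is a jointly convex function of $\beta$ and finitely many Gaussian variables.

By Prékopa's (1973) theorem that marginals of log-concave functions are log-concave, the distribution function of this approximation is log-concave in $(x,\beta)$. Let the finitely supported laws converge weakly to $G$, and then let the number of steps grow. Both limits hold in probability, so $F$ is log-concave on $\mathbb R\times(0,\infty)$.

By Lemma 1 and monotonicity, $F$ is positive near every point $(0,\beta)$, and hence continuous there. So $\mathrm P(X=0)=0$ and $\alpha$ is continuous. Moreover, $X\ge\zeta(0)-\beta$ gives
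$$
F(0,\beta)\le\mathrm P(\zeta(0)\le\beta)<1,\qquad
\beta=\mathrm EX^-\le\beta F(0,\beta)+\mathrm E|\zeta(0)|.
$$
Thus $\log F(0,\cdot)$ is concave, negative, and tends to zero at infinity. It is therefore strictly increasing. It follows that $\alpha$ decreases strictly from $\alpha(0+)\ge1/2$ to zero.

The staffing claim follows from Theorem 2 at $\beta_\epsilon\pm\delta$ and monotonicity in $c$. ∎

### B.4. Proof of Proposition 2

We use the standard fact that a stationary Gaussian process is mixing if its covariance tends to zero.

*(a)* Put $\gamma_m(t)=\mathrm E\int_0^\infty\eta(s)\eta(s+t)\,ds$. The autocovariance of $Q^\infty$ is $\lambda n^2\gamma_m(t)$. The hypotheses bound $\gamma_m(0)$ above. Since $\mathrm E\eta$ is the survival function of a typical service time, $\liminf\gamma_m(0)\ge\int\bar G^2>0$. Thus $h=\sqrt{\gamma_m(0)/\lambda}\to0$.

Because $\eta\le B/n$, the hypotheses also give
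$$
\mathrm E\int_0^\infty\eta^2\,\mathbf 1\{\eta>\delta\sqrt\lambda\}\,ds\to0\qquad\text{for every }\delta>0.
$$
This is Lindeberg's condition for the Poisson integrals $z_m(t)$, so their finite-dimensional limits are Gaussian. Unit variance gives uniform integrability.

Since $\eta$ is nonincreasing,
$$
0\le\gamma_m(0)-\gamma_m(t)\le t\,\mathrm E(B/n)^2,\qquad
\gamma_m(t)^2\le\gamma_m(0)\,\mathrm E\!\int_t^\infty\eta^2.
$$
So $r$ is continuous and vanishes at infinity. This proves Assumption 1.

Each ratio in Assumption 2 has mean tending to $wG(s)$. A batch contributes at most $B$ to either count, and the integral of its contribution over its arrival time is at most $Bwh$. The variance of each ratio is therefore at most
$$
\lambda\,\mathrm E[B^2]\,wh/\sigma^2=O(h). \tag{21}
$$

*(b)* Split the batches at size $\delta\sigma$. The centered contribution of the smaller ones to $z_m(t)$ has variance at most
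$$
\sigma^{-2}\lambda\,\mathrm E[B^2;B\le\delta\sigma]\int s\,dG(s),
$$
whose limit is $O(\delta^{2-a})$.

The larger batches arrive at a rate tending to $\delta^{-a}$. For them, $B/\sigma$ converges in law, with its mean, to a Pareto variable. Also $H/B\to\bar{\mathbf G}$ in $L^1(\mathrm P\times ds)$ as $B\to\infty$, by the law of large numbers and domination of the mean error by $2\bar G$. Their contributions can therefore be coupled to converge in $L^1$.

This decomposition gives uniform integrability. Letting $\delta\downarrow0$ identifies the limit as
$$
\zeta(t)=\int_{u\le t}x\,\bar{\mathbf G}(t-u)\,\widetilde\Pi(du,dx,d\mathbf G),
$$
where $\widetilde\Pi$ is a compensated Poisson measure with intensity $du\,ax^{-a-1}dx\,\mathrm P(d\mathbf G)$. This process is $a$-stable. It is mixing because it is a factor of a stationary Poisson process. It is continuous in probability because translations are continuous in $L^1$ and $L^2$.

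For Assumption 2, note that $h=\lambda^{1/a-1}/\mathrm EB\to0$. Batches larger than $\sigma$ contain a vanishing fraction of the customers. For the remaining batches, (21) holds with $\mathrm E[B^2;B\le\sigma]$ in place of $\mathrm E[B^2]$.

*(c)* For $f\in L^2(du\times dG)$, put
$$
M_m(f)=m^{-1/2}\sum_j\Big(f(A_j,S_j)-\int f(A_j,s)\,dG(s)\Big).
$$
Conditioning on the arrivals gives
$$
\mathrm EM_m(f)^2\le\Big(1+2\sum_{k\ge1}\rho(k)\Big)\|f\|_2^2. \tag{22}
$$
With $f_t(u,s)=\mathbf 1\{u\le t<u+s\}$, we have
$$
z_m(t)=M_m(f_t)+\int\frac{N(m(t-s),mt]-ms}{\sqrt m}\,dG(s).
$$
Both terms are bounded in $L^2$. The variance bound on $N$ lets us approximate the integral by finite sums, uniformly for large $m$. The integral therefore converges to a Gaussian process whose covariance is the first term of (9).

By (22), we may approximate any linear combination of the $f_t$ by a finite sum $\sum_l\mathbf 1_{I_l}(u)g_l(s)$, where the $I_l$ are disjoint compact intervals. Given the arrivals, $M_m$ of this function is a sum over blocks of $m|I_l|+o_{\mathrm P}(m)$ consecutive service times. The gaps between the blocks grow without bound, so the block sums are asymptotically independent.

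Each block sum obeys the central limit theorem for stationary square-integrable sequences with summable $\rho$-mixing coefficients (Ibragimov 1975). The conditional limit is Gaussian with the deterministic variance
$$
\sum_l|I_l|\sum_{k\in\mathbb Z}\operatorname{Cov}(g_l(S_0),g_l(S_k)).
$$
It is therefore independent of the arrival term. This quadratic form is continuous in $L^2$ and yields the second term of (9). The covariance (9) is continuous by continuity of translations, and vanishes at infinity by the Cauchy–Schwarz inequality.

For Assumption 2, (22) shows that each count differs from its conditional mean by $O(\sqrt\sigma)$ in $L^2$. The variance bound on $N$ shows that this conditional mean is $\sigma wG(s)+O(\sqrt\sigma)$ in $L^2$. ∎

## Appendix C. Proofs of the Exact Formulas

### C.1. Proof of Theorem 3

Put $f(y)=(y-\beta)^+$ and $U=f^2/2$. Since $\beta>0$, we have $\mathrm Ee^{U(\zeta(0))}<\infty$. Let $r(t)=\bar G(|t|)$. This function is continuous because $\zeta$ is Gaussian and continuous in probability.

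Consider the equation started at time 0:
$$
Y(t)=\zeta(t)-\int_0^tf(Y(t-s))\,dr(s),\qquad t\ge0. \tag{23}
$$
We will show that, for every bounded continuous $g$ and every $t\ge0$,
$$
\mathrm E\big[e^{U(\zeta(0))}g(Y(t))\big]=\mathrm E\big[e^{U(\zeta(0))}g(\zeta(0))\big]. \tag{24}
$$

*Step 1: finitely many frequencies.* First replace $r$, both as the covariance of $\zeta$ and as the kernel in (23), by a finite sum $\sum_la_l^2\cos(\omega_lt)$ with $\sum_la_l^2=1$. Then
$$
\zeta(t)=\langle \mathbf e,e^{tJ}\mathbf x\rangle,\qquad r(t)=\langle \mathbf e,e^{tJ}\mathbf e\rangle,
$$
for a standard Gaussian vector $\mathbf x$, a unit vector $\mathbf e$, and a skew-symmetric matrix $J$.

Set $\mathcal H(\mathbf x)=|\mathbf x|^2/2-U(\langle \mathbf e,\mathbf x\rangle)$, and consider the flow
$$
\dot{\mathbf x}=J\nabla\mathcal H(\mathbf x)=J\mathbf x-f(\langle \mathbf e,\mathbf x\rangle)\,J\mathbf e.
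$$
The vector field is Lipschitz. Skew-symmetry makes it divergence-free and orthogonal to $\nabla\mathcal H$. The flow therefore preserves the finite measure $e^{-\mathcal H}d\mathbf x$, which is proportional to the standard Gaussian law weighted by $e^{U(\zeta(0))}$.

By variation of constants, $Y(t)=\langle \mathbf e,\mathbf x(t)\rangle$ solves (23). Invariance of the measure gives (24) in this case.

*Step 2: approximation.* Return to $r=\bar G(|\cdot|)$ and fix $t$. In the spectral representation of $\zeta$, multiply the amplitude at frequency $\omega$ by $\sqrt{(1-|\omega|/k)^+}$. Then round the frequencies to a symmetric grid, and normalize the variance. Call the resulting process $\zeta_k$ and its covariance $r_k$.

Before rounding and normalizing, the covariance is $r$ convolved with a Fejér probability density. Such a convolution does not increase the largest variation over intervals of a given length. The normalizing constant tends to one. The frequencies are bounded, so rounding changes the covariance arbitrarily little in $C^1[0,t]$ when the grid is fine enough.

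We can thus choose the grids so that $r_k\to r$ uniformly on $[0,t]$, that $\sup_{0\le u\le t}\mathrm E|\zeta_k(u)-\zeta(u)|\to0$, and that for $0<\delta\le t$,
$$
\limsup_k|dr_k|([0,\delta])\le\sup_{|I|\le\delta}|dr|(I).
$$
The right side is at most 2. It tends to zero with $\delta$ because $G$ is continuous. Hence, for some $\theta>0$ and all large $k$,
$$
\int_0^te^{-\theta s}\,|dr_k|(s)\le\tfrac12,\qquad\int_0^te^{-\theta s}\,|dr|(s)\le\tfrac12.
$$

Equation (23) is then a contraction on $C([0,t];L^1)$ in the norm $\|Y\|=\sup_{u\le t}e^{-\theta u}\mathrm E|Y(u)|$. Its solution $Y$, and the solution $Y_k$ for $(\zeta_k,r_k)$, satisfy
$$
\tfrac12\|Y_k-Y\|\le\|\zeta_k-\zeta\|+\sup_{u\le t}\mathrm E\Big|\int_0^uf(Y(u-s))\,d(r_k-r)(s)\Big|.
$$
The last term tends to zero. To see this, approximate the $L^1$-continuous integrand by step functions, and use the uniform convergence and uniformly bounded variation of $r_k-r$.

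Each $\zeta_k(0)$ is standard normal, so the weights $e^{U(\zeta_k(0))}$ are uniformly integrable. We may therefore pass to the limit in Step 1, which proves (24).

*Step 3: steady state.* Let $X^{[t]}$ be the value at time 0 of the solution to (7) with no queue before time $-t$. Since $dr=-dG$ on $(0,\infty)$, stationarity gives
$$
(\zeta(0),Y(t))\overset{d}{=}(\zeta(-t),X^{[t]}+\beta).
$$
The iterates (8), set to zero before time $-t$, increase in both $k$ and $t$. Interchanging these increasing limits gives $X^{[t]}\uparrow X$.

The weights $e^{U(\zeta(-t))}$ are identically distributed and integrable. So we may replace $X^{[t]}$ by $X$ in the left side of (24), with an error that vanishes as $t\to\infty$. Mixing then yields
$$
\mathrm E\,e^{U(\zeta(0))}\cdot\mathrm E\,g(X+\beta)=\mathrm E\big[e^{U(\zeta(0))}g(\zeta(0))\big].
$$
Thus $X+\beta$ has density proportional to $e^{U(y)}\phi(y)$, which is the stated law. Its unnormalized masses below and above $\beta$ are $\Phi(\beta)$ and $\phi(\beta)/\beta$. This gives (11). ∎

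### C.2. Proof of Corollary 2

Given the partition, the integral $\int_0^\infty\mathrm P(S_i>s,\ S_j>s+t)\,ds$ equals $e^{-\mu t}/\mu$ if $i$ and $j$ are in the same group. It equals $e^{-\mu t}/(2\mu)$ otherwise. Summing over ordered pairs gives
$$
\operatorname{Cov}(Q^\infty(0),Q^\infty(t))=\frac{\lambda\,\mathrm E[B^2+D]}{2\mu}\,e^{-\mu t}.
$$
Also $\mathrm E\int_K^\infty\eta^2\le\mathrm E(B/n)^2e^{-\mu K}/\mu$. Proposition 2(a) therefore applies with $r(t)=\bar G(t)=e^{-\mu t}$. Theorems 2 and 3 complete the proof. ∎

### C.3. Proof of Theorem 4

Let $z=(z_k)$ count the customers in service by type, and let $e_k$ be the $k$th unit vector. Put
$$
\theta_k=\mu_k-\nu,\qquad a_k(z)=\lambda_k+\theta_kz_k,\qquad a(z)=\sum_ka_k(z),\qquad p=\frac Rc=\frac{\lambda}{\nu c}.
$$
A type $k$ customer is followed by another member of its batch with probability $\theta_k/\mu_k$.

In the infinite server queue the types are independent. Its stationary law $w$ satisfies the cut equations
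$$
\mu_kz_kw(z)=\lambda_k\sum_{j\ge1}(\theta_k/\mu_k)^{j-1}w(z-je_k). \tag{25}
$$
These give
$$
\mu_k(z_k+1)\,w(z+e_k)=a_k(z)\,w(z), \tag{26}
$$
which proves the formula for $Z_k$.

The FCFS queue is a Markov chain. If nobody is waiting, its state is $z$ with $|z|\le c$. Otherwise its state is $(z,k,l)$, where $|z|=c$, the first waiting batch has type $k$, and $l\ge0$ further batches wait behind it. We reveal the sizes of batches and the types of the later batches only when they are needed. We claim that
$$
\pi(z)=w(z),\qquad\pi(z,k,l)=\frac{p^l\,a_k(z)\,w(z)}{\nu c} \tag{27}
$$
is invariant. For $|z|<c$ the balance equations are those of the infinite server queue, so fix $|z|=c$. Every state with this service vector is left at rate $\lambda+\sum_k\mu_kz_k=a(z)+\nu c$.

*Flow from arrivals.* By (25), type $k$ batches that find an idle server produce the service vector $z$ at rate $\mu_kz_kw(z)$. Of this flow, $\nu z_kw(z)$ leaves nobody waiting and $\theta_kz_kw(z)$ enters $(z,k,0)$.

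The arrival flow into the state $z$ is therefore $\nu c\,w(z)$. The arrival flow into $(z,k,0)$ is $(\theta_kz_k+\lambda_k)w(z)$. For $l\ge1$, the arrival flow into $(z,k,l)$ is $\lambda\pi(z,k,l-1)$. In each case the flow is $\nu c$ times the weight of the state.

*Flow from departures.* A type $i$ departure from $(z+e_i-e_k,k,l)$ produces the service vector $z$. By two applications of (26), this flow is
$$
\frac{p^l}{\nu c}\,\mu_k(z_k+\delta_{ik})\,\mu_i(z_i+1-\delta_{ik})\,w(z+e_i)=\frac{p^l}{\nu c}\,\mu_kz_k\,a_i(z)\,w(z).
$$
Sum over $i$. A fraction $\theta_k/\mu_k$ of the total leaves the first batch unfinished and enters $(z,k,l)$. The remainder exhausts that batch, and its sum over $k$ is $p^la(z)w(z)$.

Hence the departure flow into the state $z$ is $a(z)w(z)$. The next waiting batch has type $k$ with probability $\lambda_k/\lambda$, so the departure flow into $(z,k,l)$ is
$$
\frac{p^l}{\nu c}\,\theta_kz_k\,a(z)w(z)+\frac{\lambda_k}{\lambda}\,p^{l+1}a(z)w(z)=a(z)\,\pi(z,k,l).
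$$
In each case the flow is $a(z)$ times the weight of the state.

Adding the two flows verifies balance. The rates are bounded, $\pi$ is summable because $p<1$, and the empty state is reachable from every state. So (27), once normalized, is the unique stationary law.

The geometric claim is immediate from (27). Also $\mathrm P(Q=j)=C\,\mathrm P(Z=j)$ for all $j<c$ and some constant $C$. By (3), $C=(c-R)/\mathrm E(c-Z)^+$, which gives (12). ∎
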